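# Listing minimal d-separators with subquadratic delay

Claude

*Autonomous unpublished manuscript*

**Abstract**

One minimal d-separator of a causal graph with $n$ nodes and $m$ edges can be found in time $\mathcal{O}(n+m)$, but the best known delay for listing all of them is $\mathcal{O}(n(n+m))$. We give a randomized algorithm that, after polynomial preprocessing and with high probability, lists them with delay $\mathcal{O}(n^{1.8})$. On dense graphs, producing the next separator thus takes less time than one graph search. The bound holds for DAGs with unobserved variables, CPDAGs and ancestral graphs, for minimal adjustment sets in DAGs and MAGs, and for minimal $s$–$t$ separators in undirected graphs. The algorithm uses fast matrix multiplication and stores the separators it has found. Some preprocessing is necessary: under the Strong Exponential Time Hypothesis, the first three minimal d-separators of a sparse DAG cannot be listed in truly subquadratic time.

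## 1 INTRODUCTION

A causal graph usually offers many ways to make two variables conditionally independent, or to remove confounding between an exposure and an outcome. The graph does not say which is best, since this also depends on the cost and quality of the measurements. Analysts therefore ask for the list of all *minimal* sets, those that contain no superfluous variable [21, 24].

Van der Zander and Liśkiewicz [23] showed that a single minimal d-separator can be found and tested in linear time. The full list can be exponentially long, so the corresponding measure for listing is the *delay* between consecutive outputs. The obvious goal is linear delay, that is, a constant number of graph searches per separator. We show that on dense graphs one can do better than this.

### 1.1 Earlier algorithms for listing separators

Minimal d-separators are the minimal $s$–$t$ separators of a suitable undirected graph. Kloks and Kratsch [10] listed these in polynomial time per separator. Shen and Liang [19] obtained $\mathcal{O}(n^3)$ per separator, and Berry, Bordat and Cogis [3] obtained the same bound for all minimal separators of a graph. Takata [20] achieved delay $\mathcal{O}(nm)$ in linear space. Shen, Li and Zheng [18] state a bound of $\mathcal{O}(n^2)$ per separator, although later work such as [11] cites Takata's bound as the best known. For minimal edge cuts, the classical bound is $\mathcal{O}(n+m)$ per cut [22].

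Applied to the moral graph, Takata's algorithm lists minimal d-separators and adjustment sets with delay $\mathcal{O}(n^3)$ [21, 24]. Van der Zander, Mohammadi and Liśkiewicz [25] recently improved this to $\mathcal{O}(n(n+m))$. All these bounds are at least quadratic in $n$ on dense graphs, and a sparse DAG can have a dense moral graph.

### 1.2 Our contribution

As in [23], a separator must contain a given set $\mathbf I$ and may use only nodes of a given set $\mathbf R$, for instance the observed ones. The machine model is the word RAM described in Section 2.

**Theorem 1.1.** *There is a randomized algorithm with the following property. Given a DAG, CPDAG or ancestral graph with $n$ nodes and sets $\mathbf X,\mathbf Y,\mathbf I,\mathbf R$, with probability at least $1-1/n$ it lists the minimal separators $\mathbf Z$ of $\mathbf X$ and $\mathbf Y$ with $\mathbf I\subseteq\mathbf Z\subseteq\mathbf R$, each exactly once, with polynomial preprocessing time and delay $\mathcal{O}(n^{1.8})$. It uses $n^{\mathcal O(1)}$ space per separator. The same holds for the minimal $s$–$t$ separators of an undirected graph with $n$ vertices.*

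To our knowledge this is the first bound with an exponent below two, also in the amortized sense and also for undirected graphs.

We use fast matrix multiplication to process many vertex sets at once, as Makino and Uno [14] and Comin and Rizzi [6] did for maximal cliques. This alone gives only $n^{2+\varepsilon}$ per separator, because each separator has up to $n$ successors and writing one down takes time $n$. Our main contribution is a way to identify most successors *without computing them*, and to verify that none has been missed.

Section 2 reduces the problem to undirected graphs and Section 3 explains the idea. Section 4 proves the properties of separators that we need. Section 5 gives the algorithm and its analysis. Section 6 contains applications and the lower bound, and Section 7 concludes.

## 2 PRELIMINARIES

We use the terminology of [23] for DAGs, completed partially directed acyclic graphs (CPDAGs), ancestral graphs (AGs) and maximal ancestral graphs (MAGs). The sets $\mathbf X,\mathbf Y,\mathbf R$ are disjoint and $\mathbf I\subseteq\mathbf R$. A separator $\mathbf Z\supseteq\mathbf I$ is *minimal* if no $\mathbf Z'$ with $\mathbf I\subseteq\mathbf Z'\subsetneq\mathbf Z$ is a separator. The following reduction is standard.

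**Lemma 2.1.** *In polynomial time one can construct an undirected graph $H$ with $n$ vertices, among them $s$ and $t$, such that the sets listed in Theorem 1.1 are exactly the sets $\mathbf I\cup S$ with $S$ a minimal $s$–$t$ separator of $H$.*

*Proof.* Replace a CPDAG by one of the DAGs it represents [8]. Every DAG is an AG. Let $\mathbf A$ be the set of anteriors of $\mathbf X\cup\mathbf Y\cup\mathbf I$. Every minimal separator lies in $\mathbf A$ [23, Corollary 4.3]. A set $\mathbf Z$ with $\mathbf I\subseteq\mathbf Z\subseteq\mathbf A$ is a separator iff it is an $\mathbf X$–$\mathbf Y$ vertex cut in the augmented graph of the subgraph induced by $\mathbf A$ [15].

In this augmented graph, delete $\mathbf I$ and contract $\mathbf X$ to $s$ and $\mathbf Y$ to $t$. Keep $s$, $t$ and the remaining nodes of $\mathbf R$. Join two kept nodes if they are connected by a path with no kept internal node. Finally, pad with isolated vertices. □

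If $s$ and $t$ are adjacent, the list is empty, so assume they are not. In Sections 3–5, *separator* means minimal $s$–$t$ separator of $H$. We write $N(\cdot)$ and $N[\cdot]$ for open and closed neighborhoods. The components of $s$ and $t$ in $H-S$ are denoted by $A(S)$ and $B(S)$. A set $S$ that disconnects $s$ from $t$ is minimal iff $S=N(A(S))=N(B(S))$.

We work on a word RAM with words of $w$ bits, where $\log n\le w=\mathcal O(n)$. As usual, a word can address the memory in use. In particular, at most $2^w$ separators are stored. We use three published tools.

- An $n\times n$ matrix over a field can be inverted, or multiplied by another one, with $\mathcal O(n^{2.38})$ operations, of which $\mathcal O(n)$ are divisions [4, 7].
- For every $\varepsilon>0$ there is an integer $a$ such that an $n\times n$ matrix can be multiplied by an $n\times n^a$ matrix with $\mathcal O(n^{a+1+\varepsilon})$ operations [13]. We fix $a$ for $\varepsilon=0.003$. Our entries are integers between $0$ and $n$, so we can compute modulo a prime of $\mathcal O(\log n)$ bits.
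- A deterministic dictionary of $k$ keys, each of $\mathcal O(1)$ words, supports search and insertion in time $\mathcal O(\sqrt{\log k})$ [2].

## 3 SUCCESSORS WITHOUT GRAPH SEARCHES

The classical algorithms take a separator $S$ and a vertex $x\in S$, and move $x$ to the side of $s$. This gives a new separator $S{\uparrow}x$. Symmetrically, moving $p\in T$ to the side of $t$ gives $T{\downarrow}p$. All separators are reached by such moves. If there are $K$ separators, there are up to $Kn$ upward moves, and almost all of them lead to separators that are already known.

We store only about $n^{0.8}$ moves per separator, as arcs of a directed graph. For every move $S{\uparrow}x$ we keep a guess: the closest separator reachable along the arcs that has $x$ on the side of $s$. A guess is a pointer, so guesses are cheap to propagate. Three difficulties remain.

**Recognizing wrong guesses.** A guess $T$ is wrong exactly if some $p\in T\setminus S$ is not adjacent to $x$, but scanning $T$ for such a vertex is too slow. Instead we also keep guesses for the downward moves and compare the two tables locally. The guess for $T{\downarrow}p$ tells us the one separator against which $p$ has to be checked. Lemma 5.5 shows that these local tests suffice.

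**Keeping the arcs few.** A separator can have many immediate successors. Most of them then differ from it in only a few vertices. We show that many arcs of this kind force large clusters of similar separators. Within a cluster, moves can be identified by low-rank updates of shared matrix inverses.

**Keeping the corrections few.** A guess might be revised up to $n$ times. By computing random samples of the revised moves exactly, we reduce this to a constant number of times on average.

## 4 PROPERTIES OF MINIMAL SEPARATORS

Write $S\le T$ if $A(S)\subseteq A(T)$. This order and the moves are classical [9, 10]. We include short proofs of the facts we use. Every statement has a mirror image, obtained by exchanging $s$ with $t$, $A$ with $B$, and $\uparrow$ with $\downarrow$.

**Lemma 4.1.** *Let $S$ and $T$ be separators.*

*(a) $S\le T$ iff $B(T)\subseteq B(S)$. In this case $S\subseteq T\cup A(T)$ and $T\subseteq S\cup B(S)$.*

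*(b) Let $C$ be connected, $s\in C$ and $t\notin N[C]$. If $B'$ is the component of $t$ in $H-N[C]$, then $N(B')$ is the least separator whose $s$-side contains $C$.*

*(c) For $x\in S\setminus N(t)$, let $S{\uparrow}x$ be the least separator whose $s$-side contains $A(S)\cup\{x\}$. Its $t$-side is the component of $t$ in $H-(S\cup N(x))$. If $T\ge S$ and $x\in A(T)$, then*
$$T=S{\uparrow}x\iff T\subseteq S\cup N(x).$$

*Proof.* (a) If $A(S)\subseteq A(T)$, then $S=N(A(S))\subseteq A(T)\cup T$. Hence $B(T)$ avoids $S$ and lies in $B(S)$. The rest is the mirror image.

(b) We have $N(B')\subseteq N(C)$. So every vertex of $N(B')$ has a neighbor in $C$ and one in $B'$, and $N(B')$ is a separator with $C$ on its $s$-side. If $C\subseteq A(T)$, then $B(T)$ avoids $N[C]$, so $B(T)\subseteq B'$.

(c) Applying (b) to $C=A(S)\cup\{x\}$ gives the description of the $t$-side and $S{\uparrow}x\subseteq S\cup N(x)$. Conversely, if $T\subseteq S\cup N(x)$, then this $t$-side avoids $T$. So $T\le S{\uparrow}x$, and equality follows. □

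We say that $T$ *covers* $S$ if $S<T$ and no separator lies strictly between them.

**Lemma 4.2.** *(a) If $T$ covers $S$, then $T=S{\uparrow}f$ for every $f$ in the nonempty set $S\setminus T$. For fixed $S$, the sets $S\setminus T$ of its covers are therefore disjoint. For fixed $T$, so are the sets $T\setminus S$ of the separators it covers.*

*(b) Two distinct separators have at most one common cover.*

*Proof.* (a) By minimality, $S\not\subseteq T$. Each $f\in S\setminus T$ lies in $A(T)$, so $S<S{\uparrow}f\le T$.

(b) Separators $S\neq S'$ with a common cover are incomparable. The cover is therefore the least separator whose $s$-side contains $A(S)\cup A(S')$. □

The next lemma makes graph searches cheap when many are requested together. It combines Seidel's sampling of witnesses [17] with the merging of components used in graph sketching [1]. A *product* is a multiplication of the adjacency matrix of $H$ by a vector with entries in $\{0,\dots,n\}$.

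**Lemma 4.3.** *A batch of $k\le2^{\mathcal O(n)}$ of the following operations, or their mirror images, can be executed without error. With probability $1-2^{-\Omega(n^2)}$ the time is $\mathcal O((k+n^{a+2})\,n^{1.004})$.*

1. *Compute a product.*
2. *Compute a spanning forest of an induced subgraph of $H$.*
3. *Compute $S{\uparrow}x$ and its two sides.*
4. *Given $S$ and $x$, find $f$ such that $S{\uparrow}f$ covers $S$ and $S{\uparrow}f\le S{\uparrow}x$.*

*Proof.* We implement each operation by a *trial* that uses $\operatorname{polylog}n$ products and $n\operatorname{polylog}n$ further time. A trial succeeds with probability at least $1/2$ and recognizes its own failure.

Given a set $U$, one product shows which vertices have a neighbor in $U$. To find such neighbors, retain each vertex of $U$ with probability $2^{-j}$, for every $j\le\lceil\log n\rceil$ and with $\mathcal O(\log n)$ repetitions. Multiply by the indicator vector of the retained set and by the vector of its vertex numbers. A vertex with exactly one retained neighbor reads off that neighbor. With probability $1-n^{-2}$, all vertices that have a neighbor in $U$ find one.

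For operation 2, maintain numbered components, initially singletons. For each bit position, let every vertex look for a neighbor in the subgraph whose component number differs from its own in that bit. Every component with an outgoing edge finds one, so $\mathcal O(\log n)$ rounds of merging suffice. Operation 3 follows by Lemma 4.1(c).

For operation 4, start with $T=S{\uparrow}x$. By Lemma 4.1(c), one product gives
$$Y=\{f\in S\setminus T: T\setminus S\not\subseteq N(f)\}=\{f\in S\setminus T:S{\uparrow}f<T\}.$$
If $Y=\emptyset$, then $T$ covers $S$. Otherwise replace $T$ by $S{\uparrow}f$ for a uniformly random $f\in Y$. The new set $Y$ consists of the elements below $f$ in a strict partial order on the old one, so its expected size is at most $|Y|/2$. Thus $\mathcal O(\log n)$ iterations suffice for a trial.

Run the trials of all unfinished operations in lockstep, and evaluate their products in groups of $n^a$. With probability $1-2^{-\Omega(n^2)}$ there are $\mathcal O(k+n^2)$ trials in total, in $\mathcal O(n^2)$ rounds. This gives the stated time. □

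For similar separators we use fingerprints, in the style of algebraic dynamic graph algorithms [16]. Fix a prime $q$ with $2^{8w}<q<2^{8w+1}$. Let $M$ be the adjacency matrix of $H$ plus a diagonal matrix with independent uniform entries $z_v\in\mathbb F_q$. For a set $Q\not\ni t$, obtain $M_Q$ by replacing the rows indexed by $Q$ with unit rows. The *fingerprint* of a pair $(S,x)$ is $(M_Q^{-1})_{tt}$ for $Q=S\cup N[x]$.

**Lemma 4.4.** *Fix a family of at most $2^w$ separators, independently of $z$. With probability $1-\mathcal O(2^{-4w})$ the following holds for its members.*

*(a) All matrices $M_{S\cup N[x]}$ with $x\notin N[t]$ are invertible. Two moves $(S,x)$ and $(S',x')$ have equal fingerprints iff $S{\uparrow}x=S'{\uparrow}x'$.*

*(b) After $\mathcal O(n^{3.38})$ time spent on a separator $Z$, the fingerprints of all moves of any $S$ with $|S\triangle Z|\le d$ can be computed in time $\mathcal O(nd^3)$, where $d\geq 1$.*

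*Proof.* (a) The determinant of $M_Q$ is a principal minor of $M$, and hence a nonzero polynomial in $z$. If $B$ is the component of $t$ in $H-Q$, the fingerprint equals $(M[B]^{-1})_{tt}$, where $M[B]$ is the principal submatrix on $B$. This is a quotient of polynomials of degree at most $n$ that depends only on $B$.

For $v\in B$, its derivative with respect to $z_v$ is $-((M[B]^{-1})_{tv})^2$. Let $\pi$ be a shortest $t$–$v$ path in $B$. The monomial $\prod_{y\in B\setminus\pi}z_y$ has coefficient $\pm1$ in the $(t,v)$ cofactor, so the derivative is nonzero. The quotient therefore depends on $z_v$ exactly when $v\in B$, and different sets $B$ give different rational functions.

We thus need $\mathcal O(n^22^{2w})$ nonzero polynomials of degree at most $2n$ not to vanish. The Schwartz–Zippel lemma gives the bound.

(b) For each $x\notin N[t]$, store $\Gamma=M_{Z\cup N[x]}^{-1}$ and $(M-\mathrm{Id})\Gamma$. We have $M_{S\cup N[x]}=M_{Z\cup N[x]}+UW$, where $U$ consists of at most $d$ signed unit columns and $W$ of the corresponding rows of $M-\mathrm{Id}$. By the Woodbury identity, the inverse is
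$$\Gamma-\Gamma U(\mathrm{Id}+W\Gamma U)^{-1}W\Gamma .$$
Its $(t,t)$ entry requires only stored entries and one linear system of size at most $d$. Elimination without divisions yields it as a fraction in time $\mathcal O(d^3)$. Using prefix products, the at most $n$ denominators are inverted with $\mathcal O(n)$ multiplications and one field inversion, which takes time $\mathcal O(w)=\mathcal O(n)$. □

## 5 THE LISTING ALGORITHM

Let $r=\lceil n^{0.205}\rceil$, $u=\lceil n/r\rceil$ and $b=n^{a+4}$. We describe the upward half of the algorithm. **The mirror image of every structure and every test is maintained as well.** The two halves share the set of known separators.

Until the end of Section 5.5 we assume ideal fingerprints, which identify moves without error.

A separator $T$ is *registered* when it is first stored. Registered separators are kept in a trie. For each we store:

- bit vectors of $A(T)$, $T$ and $B(T)$, with prefix counts;
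- spanning trees of $A(T)$ and $B(T)$, rooted at $s$ and $t$, with ancestor pointers at power-of-two distances;
- the numbers $|T\setminus N[x]|$ for all $x$.

This takes $\mathcal O(1)$ operations of Lemma 4.3 and $\mathcal O(n\log n)$ further time. Throughout, $K$ is the number of separators registered so far.

An *up-entry* is a pair $(S,x)$ with $S$ registered and $x\in S\setminus N(t)$. Its *target* is $S{\uparrow}x$. *Down-entries* $(T,p)$ have targets $T{\downarrow}p$.

### 5.1 A sparse graph of moves

An *up-arc* $S\to S'$ joins registered separators and has a *label* $g$ with $S'=S{\uparrow}g$. If $S\le T$, then $S'\le T$ iff $g\in A(T)$, which can be checked in constant time. Arcs are never removed.

There are two kinds of arcs: cover arcs and sampled arcs. In a *cover arc*, $S'$ covers $S$. Such an arc is *small* if $|S\triangle S'|\le r$. A small arc is *crowded* if, at its creation, $S'$ already has $u$ small incoming up-arcs. No cover arc will be created twice.

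As soon as $S$ has $u$ crowded outgoing arcs, it is *tabulated* by the following three steps. Afterwards it receives no further outgoing cover arcs.

1. For each crowded arc $S\to S'$, take the sources of the first $u$ small arcs into $S'$. By Lemma 4.2(b), these are $u^2$ distinct separators. Each differs from $S$ in at most $2r$ vertices. If one of them has been assigned a *center* $Z$, use that center. Otherwise make $Z=S$ a new center, preprocess it by Lemma 4.4(b), and assign it to all $u^2$ separators. In both cases $|S\triangle Z|\le4r$.

2. Compute the fingerprints of all up-entries of $S$ and look them up in a dictionary. For each new fingerprint, compute the target once by Lemma 4.3, register it if necessary, and insert it into the dictionary. We now have a pointer to every $S{\uparrow}x$.

3. For $T=S{\uparrow}x$, call $x$ *short at $S$* if $|(S\setminus T)\setminus N[x]|\le r$, and *long* otherwise. By Lemma 4.1(c), this number equals $|S\setminus N[x]|-|T\setminus N[x]|$, so it is available. Draw $\lceil2u\ln n\rceil$ random vertices, and repeat the draw until the sample meets $S\setminus(S{\uparrow}x)$ for every long $x$. A draw succeeds with probability at least $1-1/n$. For each sampled $f\in S\setminus N(t)$, add the *sampled arc* $S\to S{\uparrow}f$.

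**Lemma 5.1.** *There are $\mathcal O(Ku\log n)$ arcs and $\mathcal O(K/u^2)$ centers.*

*Proof.* A cover arc that is not small has $|S\setminus S'|>r/2$ or $|S'\setminus S|>r/2$. By Lemma 4.2(a), there are at most $4Kn/r$ such arcs. Each separator has at most $u$ small incoming arcs that are not crowded, at most $u$ crowded outgoing arcs, and $\mathcal O(u\log n)$ sampled outgoing arcs. Each new center is assigned to $u^2$ separators that had none. □

An entry $(S,x)$ with target $T$ is *linked* if a path of up-arcs, possibly empty, leads from $S$ to some $R\le T$ such that either $R=T$, or $R$ is tabulated and $x$ is short at $R$. Note that every $R$ with $S\le R<T$ contains $x$ and satisfies $R{\uparrow}x=T$. A linked entry stays linked.

We link entries by moving tokens. A token on $(S,x)$ knows its target $T$. It disappears if another token has visited this entry before, or if $S$ is tabulated and $x$ is short at $S$. Otherwise it takes the oldest arc $S\to S'$ with label in $A(T)$. It moves to $(S',x)$ if $x\in S'$, and disappears if not. If there is no such arc, the token is *stuck*. By step 3, no token is stuck at a tabulated separator.

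**function** LINK($e_1,\dots,e_b$)
  Compute the target of each entry $e_i$ and put a token on $e_i$
  **while** there are tokens **do**
    Move all tokens as far as possible
    **for all** $S$ with a stuck token, as one batch, **do**
      Choose one such token, with target $T$
      Compute a cover $S'\le T$ of $S$, register it if it is new, and add the arc $S\to S'$
    Tabulate the separators that have reached $u$ crowded arcs

In each iteration, the requests of the tabulations and registrations are collected into $\mathcal O(1)$ batches.

When LINK returns, every visited entry is linked. This follows by downward induction on $|A(S)|$. There are $\mathcal O(n^2)$ iterations, since a token visits at most $n$ separators and each of them has at most $n$ covers. A stuck token resumes scanning where it stopped. Hence, over all calls, each arc is scanned at most once for each entry of its source.

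### 5.2 Linking half of a list

Linking every entry explicitly would be too expensive. The following procedure links half of any list, at a cost governed by the number of arcs it creates. It follows Clarkson's sampling method [5], and its proof is a sample compression argument [12]. Let $k_0=b/(4\log_2(4bn^2))$.

**function** SATURATE($\Lambda$)    ▷ $\Lambda$ is a multiset of entries
  **if** $\Lambda=\emptyset$ **then return**
  **repeat**
    Draw $e_1,\dots,e_b$ independently and uniformly from $\Lambda$
    LINK($e_1,\dots,e_b$)
  **until** this call of LINK created at most $k_0$ arcs

**Lemma 5.2.** *For each call of LINK in SATURATE, the probability that it creates at most $k_0$ arcs and leaves more than half of $\Lambda$ unlinked is at most $2^{-b/2}$.*

*Proof.* Condition on the state before the draw. Every new arc starts at a separator on which a token is standing. Describe the arc by the index $i$ of that token, the number $j<n$ of steps the token has made, the label, and the kind of the arc. There are at most $2bn^2$ such descriptions.

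Given the earlier arcs and $e_i$, the description determines the arc, because a token always follows the oldest suitable arc. The sequence of cover arcs in turn determines which separators are tabulated. Thus a sequence of $k$ descriptions, together with the at most $k$ entries it names, determines which entries of $\Lambda$ are linked after the call.

Fix such a sequence and condition on the named entries. Suppose the state it describes links less than half of $\Lambda$. For this state to be the actual outcome, it must link all other drawn entries. That has probability at most $2^{-(b-k)}$. Summing over all sequences gives
$$\sum_{k\le k_0}(2bn^2)^k\,2^{k-b}\le(k_0+1)\,2^{-3b/4}\le2^{-b/2}.\qquad\square$$

### 5.3 Values and local tests

Each entry has a *value*, which is initially undefined. The value of an up-entry $(S,x)$ is chosen among the following candidates. Each comes with a separator called its *anchor*.

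- **(V1)** An arc $S\to S'$ with $x\notin S'$ offers the value $S'$, with anchor $S'$.
- **(V2)** An arc $S\to S'$ with $x\in S'$ offers the value and anchor of $(S',x)$, if defined.
- **(V3)** If $S$ is tabulated and $x$ is short at $S$, then $S{\uparrow}x$ is offered, with anchor $S$.

The entry adopts a candidate $T$ with smallest $|A(T)|$, provided its value is undefined or this number strictly decreases. In cases (V1) and (V2) it remembers the arc as its *first arc*. An entry changes at most $n$ times.

The procedure UPDATE processes the up-entries with new candidates in order of decreasing $|A(S)|$. So each entry changes at most once per UPDATE.

By induction, a value $T$ of $(S,x)$ with anchor $R$ satisfies $T\ge S{\uparrow}x$. Moreover, a path of up-arcs leads from $S$ to $R$, and
$$R\le T,\qquad |(R\setminus T)\setminus N[x]|\le r. \tag{1}$$
An entry is *exact* if its value is its target, and *wrong* if it has another value. A linked entry is exact after the next UPDATE and never changes again.

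After computing the values, UPDATE *flags* entries. A flag stays until the entry changes. Undefined entries are always flagged. The following tests are applied to entries with defined values.

**Test 1.** Let $S\to S'$ be an up-arc with label $g$, and let the up-entries $(S,x)$ and $(S',x)$ have values $T$ and $T'$. If $g\in A(T)$ and $|A(T')|>|A(T)|$, flag $(S',x)$.

**Test 2.** Let $S\to T$ be an up-arc, and let the down-entry $(T,p)$ have value $V$. If $p\in S$, let $W$ be the value of the down-entry $(S,p)$. Otherwise let $W=S$.

- If $V=W$, do nothing.
- If $V\ne W$ and $|A(V)|\le|A(W)|$, flag $(T,p)$.
- If $|A(V)|>|A(W)|$, find a vertex $f\in W\cap A(V)$. Attach a permanent *constraint* to the up-entry $(W,f)$: this entry is flagged whenever it has a first arc whose label is not in $A(T)\setminus N(p)$.

The vertex $f$ is found in time $\mathcal O(\log^2n)$. First find a vertex of $A(V)\setminus A(W)$ by binary search on the prefix counts, always keeping a range that contains more vertices of $A(V)$ than of $A(W)$. Then search the path from $s$ to this vertex in the tree of $A(V)$ for an edge that leaves $A(W)$. Its endpoint outside $A(W)$ lies in $W$.

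**Test 3.** For a pair of separators $S<R$, keep two lists. Append $(x,T)$ to $L(S,R)$ when the up-entry $(S,x)$ adopts value $T$ with anchor $R$. Append $p$ to $D(S,R)$ when the down-entry $(R,p)$ adopts value $S$. Then $D(S,R)\subseteq R\setminus S$. Once $D(S,R)$ has $u$ elements, call the pair *heavy* and replace $D(S,R)$ by all of $R\setminus S$ for good. If $(x,T)\in L(S,R)$, the value of $(S,x)$ is still $T$, and $D(S,R)$ meets $T\setminus N[x]$, flag $(S,x)$.

**Lemma 5.3.** *An exact entry is never flagged.*

*Proof.* In Test 1, $g\in A(T)$ gives $S'\le T$. Since $x\in A(T)$, we have $S'{\uparrow}x\le T$.

In Test 2, both $V$ and $W$ are at most $T$ and have $p$ on their $t$-side. So both are at most $Z=T{\downarrow}p$. If $(T,p)$ is exact, then $V=Z\ge W$, and it is not flagged. In the third case, $f\in A(Z)$, so $W{\uparrow}f\le Z$. If $(W,f)$ is exact, the label of its first arc therefore lies in $A(Z)$. As $p\in B(Z)$, we have $A(Z)\subseteq A(T)\setminus N(p)$.

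In Test 3, a flag exhibits a vertex of $T$ outside $S\cup N(x)$. So $T\ne S{\uparrow}x$ by Lemma 4.1(c). □

To avoid repeating work, UPDATE uses *watchers*. A watcher is attached to one entry. It *fires* in the UPDATE in which it is created, and in every later UPDATE in which its entry changes. There are three classes.

- **Class 0.** Each entry has one watcher, which maintains Test 3.
- **Class 1.** For each arc and each vertex $v$, every entry formed by $v$ and an end of the arc has a watcher. These offer the candidates (V1) and (V2) and run Tests 1 and 2.
- **Class 2.** Each constraint of Test 2 has a watcher, which checks it.

Let $\Lambda_i$ be the multiset of entries of the class-$i$ watchers that fired in the latest UPDATE. We can now state the algorithm.

**function** LISTMINSEP($H,s,t$)
  Register the least separator and set $F:=\emptyset$
  **loop**
    UPDATE
    Remove from $F$ the entries that changed
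    **if** $F=\emptyset$ **then**    ▷ a *checkpoint*
      $F:=$ the set of all flagged entries
      **if** $F=\emptyset$ **then stop**
    SATURATE($\Lambda_0$), SATURATE($\Lambda_1$), SATURATE($\Lambda_2$), SATURATE($F$)

Each separator is put in an output queue when it is registered. An iteration of the loop is called a *pass*.

### 5.4 Correctness

An entry that is flagged at a checkpoint changes before the next checkpoint. Therefore
$$\text{every entry is flagged at no more than } n \text{ checkpoints.} \tag{2}$$
If the algorithm stops, we regard its final state as an infinite sequence of further checkpoints. Property (2) remains true, because nothing is flagged in that state.

A wrong entry need not be flagged itself. The next lemma shows that it can stay wrong for long only if an entry strictly above it is wrong as well.

**Lemma 5.4.** *Suppose that the up-entry $(S,x)$ has the same wrong value $T$ at $2n^2+n+2$ consecutive checkpoints. Then at one of them there is an up-arc $S\to S'$ with $x\in S'$ such that $(S',x)$ has a wrong value $T'$ with $|A(T')|=|A(T)|$.*

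*Proof.* By Lemma 4.1(c) there is a vertex $p\in T\setminus(S\cup N(x))$. It lies in $B(S)$, so it is not adjacent to $s$. We first show that by the first $2n^2+1$ checkpoints there is an up-arc $S\to S'$ with
$$S'\le T\quad\text{and}\quad p\notin S'. \tag{3}$$

Suppose $S$ is tabulated at one of these checkpoints. Then $x$ is long at $S$, since otherwise (V3) would make the entry exact. Hence a sampled arc leads to some $S'\le S{\uparrow}x\le T$. As $p\in T$ and $p\notin S{\uparrow}x$, we get $p\in B(S{\uparrow}x)\subseteq B(S')$. This gives (3).

Now suppose $S$ is not tabulated. Let
$$S=T_0\to T_1\to\dots\to T_k=R\le T$$
be the path to the anchor, where $1\le k\le n$. If $p\notin T_1$, take $S'=T_1$. Otherwise $p\notin B(T_1)$, and Lemma 4.1(a) gives $p\in T_j$ for all $j\ge1$.

Consider the down-entries $(T_j,p)$ for $j\geq 1$ and all up-entries of $S$. These are at most $2n$ entries. By (2), at one of the first $2n^2+1$ checkpoints none of them is flagged. At this checkpoint, let $V_j$ be the value of $(T_j,p)$.

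If $V_k=S$, then $p\in D(S,R)$, and Test 3 flags $(S,x)$. This is impossible, so there is a first $j\ge1$ with $V_j\ne S$. Test 2 for the arc $T_{j-1}\to T_j$ and the vertex $p$ has $W=S$ and $V=V_j$. Since $(T_j,p)$ is not flagged, the test has attached a constraint to some entry $(S,f)$.

That entry is not flagged, so it is defined. It has a first arc $S\to S'$, because $S$ is not tabulated. By the constraint, the label $g$ of this arc lies in $A(T_j)\setminus N(p)$. Thus $S'\le T_j\le T$. Also $S'\subseteq S\cup N(g)$, so $p\notin S'$. This proves (3).

By (3), $S'<T$. If $x\notin S'$, then (V1) would improve $(S,x)$. So $x\in S'$. The target $S'{\uparrow}x$ is at most $T$. It is contained in $S'\cup N(x)$ and hence omits $p$. Therefore $S'{\uparrow}x<T$.

At one of the next $n+1$ checkpoints, $(S',x)$ is not flagged. Let $T'$ be its value there. Test 1 gives $|A(T')|\le|A(T)|$. Equality holds, since otherwise (V2) would improve $(S,x)$. As the target of $(S',x)$ has a smaller $s$-side than $T$, the value $T'$ is wrong. □

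**Lemma 5.5.** *LISTMINSEP stops after $\mathcal O(n^5)$ checkpoints, having registered every separator.*

*Proof.* In Lemma 5.4, any later change of $(S',x)$ changes $(S,x)$ in the same UPDATE, by (V2). So, as long as $(S,x)$ keeps its value, we can apply the lemma again to $(S',x)$, and so on. Each application enlarges the $s$-side, which is possible fewer than $n$ times. Hence a wrong value survives $\mathcal O(n^3)$ checkpoints.

Undefined entries are flagged, and an entry changes at most $n$ times. So every up-entry is exact within $\mathcal O(n^4)$ checkpoints of its creation. By symmetry, the same holds for down-entries.

By Lemma 4.2(a), every separator is reached from the least one by at most $n$ upward moves. After $\mathcal O(n^5)$ checkpoints, all separators are therefore registered and all entries are exact. By Lemma 5.3, nothing is then flagged.

Finally, the next checkpoint is always reached. Indeed, SATURATE($F$) links at least one entry of $F$, and that entry changes in the next UPDATE. □

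### 5.5 Running time

There are at most $2^n$ separators. Every pass but the last causes a change, and every repetition within SATURATE follows the creation of an arc. So the whole run has $2^{\mathcal O(n)}$ calls of LINK and $2^{\mathcal O(n)}$ batches. With probability $1-2^{-\Omega(n^2)}$, all of the following hold:

- every batch meets the time bound of Lemma 4.3;
- every call of SATURATE links at least half of its list, by Lemma 5.2;
- for every $k$, the first $k$ tabulations need $\mathcal O(k+n^2)$ draws in step 3, by a Chernoff bound.

We assume these events from now on.

**Lemma 5.6.** *There are $\mathcal O(n^6)$ passes. At any moment, the watchers of class 0 have fired $\mathcal O(Kn)$ times in total, and those of classes 1 and 2 have fired $\mathcal O(Knu\log n)$ times.*

*Proof.* No entry of $F$ is exact, so each one that becomes linked changes in the next UPDATE. Thus each pass halves $F$, and there are $\mathcal O(n)$ passes between checkpoints. The first claim follows from Lemma 5.5.

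Call a firing *late* if the watcher's entry is linked at the end of that pass. In every completed pass, at least half of the firings of each class are late. After a late firing, the watcher can fire in the next UPDATE but never afterwards. So a watcher has at most two late firings. Including the current pass, each class has therefore fired at most five times its number of watchers.

There are $\mathcal O(Kn)$ watchers of class 0. By Lemma 5.1, there are $\mathcal O(Knu\log n)$ of class 1. Each firing of class 1 creates $\mathcal O(1)$ watchers of class 2. □

**Proposition 5.7.** *There is a constant $c$ such that, at every moment, LISTMINSEP has used time $\mathcal O(n^c+Kn^{1.8})$.*

*Proof.* We bound each kind of work.

*Linking.* The $b$ targets of one call of LINK cost $\mathcal O(bn^{1.004})$. The additive terms of its $\mathcal O(n^2)$ batches cost the same, because $b=n^{a+4}$. A call that creates more than $k_0=\Omega(b/\log n)$ arcs charges this cost to them. By Lemma 5.6, there are only polynomially many other calls.

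Each cover arc and each registered separator accounts for $\mathcal O(1)$ further batched operations. By Lemma 5.1, the total is
$$n^{\mathcal O(1)}+\mathcal O(Ku\,n^{1.004}\log^2n)=n^{\mathcal O(1)}+\mathcal O(Kn^{1.799}\log^2n).$$
Scanning arcs for tokens takes time $\mathcal O(Knu\log n)$.

*Tabulation.* For one separator, step 1 inspects $u^2$ separators. The fingerprints cost $\mathcal O(nr^3)$ and the dictionary operations $\mathcal O(n^{1.5})$. A draw in step 3 costs $\mathcal O(nu\log n)$. All of these are $\mathcal O(n^{1.8})$. The centers together cost $\mathcal O(Kn^{3.38}/u^2)=\mathcal O(Kn^{1.79})$.

*Values and Tests 1 and 2.* A firing of class 1 or 2 costs $\mathcal O(\log^2n)$. By Lemma 5.6, the total is $\mathcal O(Kn^{1.795}\log^3n)$. Since $F$ halves in each pass, its maintenance can be charged to the flagging of its entries.

*Test 3.* There are $\mathcal O(Kn)$ changes, and hence $\mathcal O(Kn)$ insertions into the lists. We store $L(S,R)$ in a search tree at $S$ and $D(S,R)$ in one at $R$. Each tree has at most $n^2$ keys. Until its pair becomes heavy, a record $(x,T)$ is compared with fewer than $u$ vertices. These comparisons cost $\mathcal O(Knu)$ in total.

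There are $\mathcal O(Kn/u)=\mathcal O(Kr)$ heavy pairs. When $(S,R)$ becomes heavy, split $R\setminus S$ into $\mathcal O(\sqrt n)$ blocks of size at most $\sqrt n$. One product per block determines which vertices have a non-neighbor in that block. These products form one batch per UPDATE, and cost $n^{\mathcal O(1)}+\mathcal O(Kr\sqrt n\,n^{1.004})$ overall.

Each past or future record $(x,T)$ of a heavy pair is then tested once. Scan the blocks that contain a non-neighbor of $x$, and stop at the first vertex of $T\setminus N[x]$. A scanned block without such a vertex contains a vertex of $(R\setminus T)\setminus N[x]$. By (1), at most $r+1$ blocks are scanned. So a record costs $\mathcal O(r\sqrt n)=\mathcal O(n^{0.705})$.

Work inside an unfinished call of LINK is polynomial in $n$. Summing all terms proves the bound. □

*Proof of Theorem 1.1.* Apply Lemma 2.1, choose the prime $q$ and the vector $z$, and run LISTMINSEP. The run with ideal fingerprints does not depend on $z$. Apply Lemma 4.4, in both directions, to the separators it registers. With probability $1-\mathcal O(2^{-4w})$, the actual run then coincides with the ideal one. For large $n$, all failure probabilities sum to less than $1/n$. Graphs of bounded size are handled by exhaustive search.

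By Lemma 5.5, every separator enters the output queue exactly once. Let $C$ be the constant hidden in Proposition 5.7. After $C(n^c+jn^{1.8})$ steps, the algorithm has either stopped or registered at least $j$ separators. Print the $j$-th separator at that time, and print the rest of the queue when the algorithm stops. Each output takes time $\mathcal O(n)$. This gives polynomial preprocessing and delay $\mathcal O(n^{1.8})$. □

## 6 APPLICATIONS

### 6.1 Adjustment sets

In a DAG or an adjustment amenable MAG, the adjustment sets are exactly the separators of $\mathbf X$ and $\mathbf Y$ in the proper back-door graph that avoid certain forbidden nodes. A MAG that is not amenable has no adjustment set. Amenability, the forbidden nodes and the proper back-door graph, which is an AG, can all be computed in polynomial time [23, 24]. We remove the forbidden nodes from $\mathbf R$ and apply Theorem 1.1. If $\mathbf I$ contains a forbidden node, the list is empty.

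**Corollary 6.1.** *In a DAG or MAG, the minimal adjustment sets $\mathbf Z$ with $\mathbf I\subseteq\mathbf Z\subseteq\mathbf R$ can be listed with polynomial preprocessing and delay $\mathcal O(n^{1.8})$, with the probability and space bounds of Theorem 1.1.*

### 6.2 Front-door sets

A set $\mathbf Z$ satisfies the generalized front-door criterion, in the form given in [25], iff two conditions hold:

1. Each node of $\mathbf Z$ is d-separated from $\mathbf X$ by the empty set after the edges out of $\mathbf X$ are deleted.
2. $\mathbf Z$ d-separates $\mathbf X$ and $\mathbf Y$ after the edges into $\mathbf X$ are deleted.

The first condition only restricts $\mathbf R$, and the second is a separation in a DAG.

**Corollary 6.2.** *In a DAG, the minimal generalized front-door sets $\mathbf Z$ with $\mathbf I\subseteq\mathbf Z\subseteq\mathbf R$ can be listed with the guarantees of Theorem 1.1.*

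### 6.3 The need for preprocessing

Since the first separator takes only linear time, one may hope for subquadratic delay from the start. A short reduction shows that this is unlikely.

**Proposition 6.3.** *Assume the Strong Exponential Time Hypothesis, and let $\varepsilon>0$. No algorithm lists three minimal d-separators of two nodes in a fully observed DAG, or all of them if there are fewer, in time $\mathcal O((n+m)^{2-\varepsilon})$. For randomized algorithms, the same holds under the randomized form of the hypothesis.*

*Proof.* Given vectors $\alpha_1,\dots,\alpha_k,\beta_1,\dots,\beta_k\in\{0,1\}^d$, the hypothesis excludes deciding in time $k^{2-\varepsilon}d^{\mathcal O(1)}$ whether some $\alpha_i$ is orthogonal to some $\beta_j$ [26].

Build a DAG with edges $U_i\to X$, $W_j\to Y$ and $X\leftarrow C_\ell\to Y$, for $i,j\le k$ and $\ell\le d$. Add $U_i\to C_\ell$ if $\alpha_i[\ell]=1$, and $W_j\to C_\ell$ if $\beta_j[\ell]=1$. The DAG has size $\mathcal O(kd)$.

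Every node is an ancestor of $X$ or $Y$, so d-separation of $X$ and $Y$ is separation in the moral graph. There, $U_i$ and $W_j$ are adjacent iff their vectors are not orthogonal. A set separates $X$ and $Y$ iff it contains all $C_\ell$ and is a vertex cover of this bipartite graph.

If there is no orthogonal pair, the bipartite graph is complete, and its two sides are its only minimal covers. An orthogonal pair extends to a maximal independent set, whose complement is a minimal cover different from both sides. Three outputs therefore decide the instance. □

## 7 CONCLUSIONS AND DISCUSSION

After polynomial preprocessing, a randomized algorithm lists minimal d-separators, m-separators and adjustment sets with delay $\mathcal O(n^{1.8})$, regardless of the number of edges or unobserved variables. The linear time needed for one separator is therefore not a lower bound on the cost per separator in a long list.

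The result concerns asymptotic complexity. The preprocessing polynomial has a large degree, the matrix multiplication algorithms are impractical, and the space grows with the output. Takata's algorithm remains the natural choice for implementations.

Writing down a separator can take time $\Omega(n)$, so the best possible exponent lies between $1$ and $1.8$. We leave its value open. We also do not know whether an exponent below two can be reached deterministically, in polynomial space, or without fast matrix multiplication.
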